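\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}

\title{A short proof and a correction of the consistency theorem for the
extended t-process regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Wang, Li and Shi on extended t-process regression asserts
consistency of the estimated kernel parameters and information consistency of
the prediction. The first assertion is false as printed, even for their own
kernel. A corrected first assertion, and the whole second assertion for
identically distributed covariates, are derived from one elementary comparison
of normal densities.

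\medskip\noindent
\emph{Keywords:} Extended t-process; Maximum a posteriori; Hellinger affinity;
Information consistency
\end{abstract}

\section{Introduction}

Suppose that $m$ curves are observed at $n$ points each, according to
\begin{equation}\label{reg}
y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n,\quad i=1,\dots,m,
\end{equation}
with covariates $x_{ij}\in\mathcal X\subset\mathbb R^p$. In extended t-process
regression (eTPR), $f_i$ and the errors are Gaussian up to a shared random
scale \citep{WSL}. Theorem 1 of \citet{WLS} makes two assertions for a bounded
kernel that is thrice differentiable in its parameter $\beta_i$: (i) the maximum
a posteriori (MAP) estimator of $\beta_i$ is consistent, and (ii) the Bayesian
prediction strategy is information consistent.

Their argument for (i) differentiates conditional t densities and appeals to
martingale likelihood theory. For (ii) they refer to \citet{WSL}, whose proof
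adapts the variational bound of \citet{SKF}. That route needs a true function in
the reproducing kernel Hilbert space (RKHS), a log-determinant term of order
$o(n)$, and a convergent estimator. But a path drawn from the model almost surely
lies outside an infinite-dimensional RKHS; see \citet{VZ} for Gaussian process
results beyond the RKHS.

This note treats both assertions by comparing normal densities with nearly equal
covariance matrices. It uses no expansion of the likelihood, martingale limit
theorem, variational bound or eigenfunction expansion of the kernel. The results
are as follows.
(a) Assertion (ii) holds for every bounded kernel and identically distributed
covariates, without the three requirements above. Some assumption on the
covariates is unavoidable.
(b) Assertion (i) cannot be proved as printed, because it is false. We prove it
for Lipschitz kernels under an explicit identifiability condition, for the global
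maximizer and with all parameters estimated jointly.
(c) For the kernel of \citet{WLS} we decide (i) coordinate by coordinate. The MAP
estimators of the length scales are consistent, and the other coordinates of
$\beta_i$ have no consistent estimator at all.

Section 2 describes the model and states the theorem. Section 3 contains the
examples and counterexamples, and Section 4 concludes. The proofs of Theorem 1
and Proposition 1 are in the Supplementary Material at the end.

\section{Methodology}

\subsection{eTPR model}

Let $y_i=(y_{i1},\dots,y_{in})^\top$ and $X_i=(x_{i1},\dots,x_{in})^\top$.
Independently over $i$,
\begin{equation}\label{model}
y_i\mid f_i,r_i\sim N(f_i(X_i),r_i\sigma^2I),\qquad
f_i\mid r_i\sim GP(0,r_ik_i),\qquad r_i\sim IG(\nu,\omega),
\end{equation}
where $k_i=k_i(\cdot,\cdot;\beta_i)$ and $\omega=\nu-1>0$. Thus $r_i$ has density
$g_\nu(r)=\omega^\nu r^{-\nu-1}e^{-\omega/r}/\Gamma(\nu)$ and mean one. The
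covariates are fixed, or are independent of the scales, functions and errors.
Throughout, $m$ is fixed and $n\to\infty$.

Write $\theta=(\nu,\sigma^2,\beta_1,\dots,\beta_m)\in\mathbb R^d$, with true value
$\theta_0$. Let $K_i$ be the matrix of $k_i$ on $X_i$, let
$\Sigma_i(\theta)=\sigma^2I+K_i$, and let $\phi_A$ be the density of $N(0,A)$.
The likelihood is
\[
L(\theta)=\prod_{i=1}^mL_i(\theta),\qquad
L_i(\theta)=\int_0^\infty\phi_{r\Sigma_i(\theta)}(y_i)\,g_\nu(r)\,dr .
\]
Matrix inequalities refer to the positive semidefinite order. The letters $c$ and
$C$ denote positive constants that do not depend on $n$ and may change from line
to line.

\subsection{Estimation procedure}

For a prior density $\pi$, the MAP estimator $\hat\theta$ is a measurable
maximizer of $L\pi$ on a set $\Theta\ni\theta_0$. Statements about $\hat\theta$
use the following condition.

\medskip\noindent
(C1) $\Theta$ is compact, and $\nu>1$ and $\sigma^2>0$ on $\Theta$. The prior is
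bounded on $\Theta$ and $\pi(\theta_0)>0$. Each $k_i(x,x';\beta_i)$ is bounded,
and is Lipschitz in $\beta_i$ uniformly in $x,x'$.

\medskip\noindent
Compactness is also assumed in the proof of \citet{WLS}. The Lipschitz bound
takes the place of their three derivatives. The only property of $\hat\theta$
that we use is
\begin{equation}\label{map}
L(\hat\theta)\ge c\,L(\theta_0),\qquad c=\pi(\theta_0)/\sup\nolimits_\Theta\pi .
\end{equation}

To measure identifiability we use the Bhattacharyya distance between normal laws,
\[
B(A,A')=-\log\int\sqrt{\phi_A\phi_{A'}}
=\frac12\log\det\frac{A+A'}2-\frac14\log\det A-\frac14\log\det A'\ \ge0 .
\]
The factor $r_i$ hides the overall scale of $\Sigma_i$, so we define
\begin{equation}\label{delta}
\Delta_n(\theta)=\sum_{i=1}^m\inf_{s>0}B\big(\Sigma_i(\theta_0),s\Sigma_i(\theta)\big).
\end{equation}

\subsection{Prediction and consistency}

In this subsection $\nu$, $\sigma^2$ and $k_i$ take their true values. Given the
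true function $f_{0i}$, the density of the responses is
\[
P_0(y_i\mid X_i)=\int\phi_{r\sigma^2I}\big(y_i-f_{0i}(X_i)\big)\,d\Lambda(r).
\]
The choice $\Lambda=IG(\nu,\omega)$ gives the t density of \citet{WSL}. We allow
any law with $\int(|\log r|+1/r)\,d\Lambda<\infty$. This also covers the point
mass at the realized $r_i$ and, almost surely, the law of $r_i$ given $f_i$.

The Bayesian strategy $P_{bs}(y_i\mid X_i)$ integrates $f_i$ out. In the joint
model \eqref{model} it equals $L_i(\theta_0)$. If instead the t density of the
errors is integrated against the marginal prior of $f_i$, it equals
\begin{equation}\label{second}
\iint\phi_{t\sigma^2I+sK_i}(y_i)\,g_\nu(t)g_\nu(s)\,dt\,ds .
\end{equation}
Part (ii) below holds for both readings. The condition on the covariates is:

\medskip\noindent
(C2) The points $x_{i1},x_{i2},\dots$ have a common law $\mu$, and $f_i$ is a
jointly measurable process.

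\medskip\noindent
The points need not be independent, and every continuous kernel admits a jointly
measurable version of $f_i$. Let $\mathcal H_i$ be the RKHS of $k_i$, let
$\overline{\mathcal H}_i$ be its closure in $L^2(\mu)$, and let $D$ be the
Kullback--Leibler divergence.

\begin{theorem}
(i) Let the data follow \eqref{model}, and assume (C1). For every design,
\[
P\{\Delta_n(\hat\theta)\le(4m+2d+2)\log n\}\longrightarrow1 .
\]
Hence, if $\psi(\theta)$ is $\beta_i$ or any other subvector of $\theta$, then
$\psi(\hat\theta)$ is consistent provided that, for every $\epsilon>0$,
\begin{equation}\label{sep}
\frac1{\log n}\inf\{\Delta_n(\theta):\theta\in\Theta,\
|\psi(\theta)-\psi(\theta_0)|\ge\epsilon\}\longrightarrow\infty
\quad\text{in probability}.
\end{equation}

\noindent
(ii) Let $k_i$ be bounded, and assume (C2). Then
\begin{equation}\label{info}
\frac1nE_{X_i}D\big[P_0(y_i\mid X_i)\,\|\,P_{bs}(y_i\mid X_i)\big]\longrightarrow0
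\end{equation}
for almost every $f_{0i}$ generated by \eqref{model}, and for every
$f_{0i}\in\overline{\mathcal H}_i$. Without (C2), the limit \eqref{info} holds if
$f_{0i}\in\mathcal H_i$ and $E\log\det(I+K_i/\sigma^2)=o(n)$.

\smallskip\noindent
(iii) Assume (C1), and let \eqref{info} hold for every $i$ with
$P_{bs}=L_i(\theta_0)$. Then the estimator may be plugged in: with responses drawn
from $P_0$, we have $n^{-1}E\log\{P_0(y_i\mid X_i)/L_i(\hat\theta)\}\to0$ for
every $i$.
\end{theorem}

Part (ii) is assertion (ii) of \citet{WLS}, and part (iii) is the plug-in form
considered by \citet{WSL}. Neither needs \eqref{sep}. Condition \eqref{sep} is a
scale-free analogue of the usual global identifiability condition for Gaussian
covariance parameters \citep{Bachoc}, with a threshold of order $\log n$ in place
of $n$.

The tools are classical. Combining a finite net with Hellinger affinities goes
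back to \citet{LeCam}; see also \citet{WS}. Restricting a mixture to a small
neighbourhood is the method of \citet{Barron}. The two main terms in our bound on
$D$ correspond to those of \citet{SKF}, and part (iii) uses the integrated
maximum likelihood of \citet{Shtarkov}.

\section{Examples}

\subsection{Squared exponential plus linear kernel}

\citet{WLS} work with the kernel
\begin{equation}\label{kernel}
k_i(x,x')=v_i\exp\Big\{-\frac12\sum_{q=1}^pw_{iq}(x_q-x'_q)^2\Big\}
+\sum_{q=1}^pa_{iq}x_qx'_q ,
\end{equation}
where $\beta_i$ consists of the positive numbers $v_i$, $w_{iq}$ and $a_{iq}$. On
a bounded $\mathcal X$ this kernel is bounded and smooth in $\beta_i$, so it meets
the hypotheses of their theorem. With their continuous priors it also meets (C1)
on every compact set of admissible parameters.

\begin{proposition}
Consider \eqref{model} with the kernel \eqref{kernel} on a bounded $\mathcal X$.

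\noindent
(a) Whatever the design, no estimator of $a_{iq}$ is consistent at two parameter
points that differ only in $a_{iq}$. No estimator of $v_i$ is consistent at two
points that differ by a common factor in $\sigma^2$ and all the $v$'s and $a$'s.

\noindent
(b) Assume (C1), and let $x_{i1},x_{i2},\dots$ be independent with a common
density that is bounded away from zero on some cube. Then \eqref{sep} holds for
$\psi(\theta)=w_{iq}$, so $\hat w_{iq}$ is consistent.
\end{proposition}

Part (a) refutes the printed assertion (i). The step that fails in the supplement
of \citet{WLS} is the claim that each new observation adds Fisher information
bounded away from zero. In fact $a_{iq}$ affects the data only through one
$N(0,a_{iq})$ slope, so the total information about it is at most
$1/(2a_{iq}^2)$. Obstructions of this kind are familiar in spatial statistics
\citep{Zhang}, and \citet{WSL} note that for $m=1$ the random scale is confounded
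with the covariance parameters.

The closest result to part (b) is that of \citet{QBL}. For a Gaussian process
with an isotropic squared exponential kernel and noise, they obtain sharp rates
and asymptotic normality. They too use Gaussian affinities and a growing number
of linear functionals of the data. Part (b) gives only consistency, but it allows
the random scale, the linear term and a separate length scale in each direction.

\subsection{Widely spaced covariates}

The limit \eqref{info} can fail if nothing is assumed about the design. Take
$k_i(x,x')=\beta(1-|x-x'|)_+$ with $\beta>0$, and $x_{ij}=j$. Then $K_i=\beta I$,
so both versions of $P_{bs}$ are spherically symmetric. Almost surely
$|f_{0i}(X_i)|^2/n\to r_i\beta>0$.

Let $A_n$ be the set of $y$ whose angle with $f_{0i}(X_i)$ has cosine at least
$c$. For small $c>0$, the law of large numbers gives $P_0(A_n)\ge1/2$ for all
large $n$. The standard bound for spherical caps gives
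$P_{bs}(A_n)\le e^{-nc^2/2}$. Therefore
\[
D[P_0\|P_{bs}]\ge P_0(A_n)\log\{1/P_{bs}(A_n)\}-\log2\ge nc^2/4-\log2 .
\]

\subsection{One unknown parameter}

The argument of \citet{WLS} is written for a scalar $\beta$, and it aims at a
consistent root of the posterior score equation. This weaker conclusion does not
need \eqref{sep}. Let $\beta$ be the only unknown, let $\beta_0$ be an interior
point with $\pi(\beta_0)>0$, and let $L\pi$ be differentiable. Suppose that for
each $\beta\ne\beta_0$ there are events $A_n$ with $P_{\beta_0}(A_n)\to1$ and
$P_\beta(A_n)\to0$. This is necessary for any consistent estimator to exist. Then
\[
P_{\beta_0}\{L(\beta)\pi(\beta)\ge L(\beta_0)\pi(\beta_0)\}
\le P_{\beta_0}(A_n^c)+\frac{\pi(\beta)}{\pi(\beta_0)}P_\beta(A_n)\longrightarrow0 .
\]
As in the classical argument of \citet{Cramer}, take $\beta=\beta_0\pm\epsilon$.
With probability tending to one, $L\pi$ has a local maximum, and so the score has
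a root, within $\epsilon$ of $\beta_0$.

\section{Conclusions}

The eTPR likelihood is at most the largest of its normal components, and at least
any fixed component divided by a power of $n$. A factor of this size affects
neither kind of consistency, so both reduce to short normal calculations.
Information consistency holds for all bounded kernels under (C2). Parameter
consistency is false in the generality originally stated and needs an
identifiability condition. We have shown that \eqref{sep} is sufficient, and we do
not claim that it is necessary.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{lemma}
(a) If $A$ and $A'$ are positive definite $n\times n$ matrices with
$A\le A'\le e^{b/n}A$, then $\phi_A\le e^{b/2}\phi_{A'}$.

\noindent
(b) For every $r>0$, both versions of $P_{bs}$ satisfy
$P_{bs}\ge n^{-2}e^{-\ell(r)}\phi_{r\Sigma_i(\theta_0)}$, where
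$\ell(r)=C(1+|\log r|+1/r)$.

\noindent
(c) Under (C1) there is a constant $\kappa$ such that
$\Sigma_i(\theta)\le e^{\kappa/n}\Sigma_i(\theta')$ for all
$\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le n^{-2}$.
\end{lemma}

\begin{proof}
(a) We have $y^\top A^{-1}y\ge y^\top A'^{-1}y$ and $\det A'\le e^b\det A$.

(b) Restrict each scale variable in the mixture to $J=[r,re^{1/n}]$. The
covariance matrix then lies between $r\Sigma_i(\theta_0)$ and
$e^{1/n}r\Sigma_i(\theta_0)$. By (a), the normal density in the integrand is at
least $e^{-1/2}\phi_{r\Sigma_i(\theta_0)}$. There are at most two scale variables,
and $\int_Jg_\nu\ge c\,r^{-\nu}e^{-\omega/r}/n$ because $J$ has length at least
$r/n$.

(c) The entries of $\Sigma_i(\theta)-\Sigma_i(\theta')$ are $O(n^{-2})$, so its
operator norm is $O(1/n)$. Also $\Sigma_i(\theta')\ge cI$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
\emph{Part (i).} For $s\in(0,\infty)^m$ put
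$\Phi_{s,\theta}=\prod_i\phi_{s_i\Sigma_i(\theta)}(y_i)$. Condition on the design
and on $r=(r_1,\dots,r_m)$. The data then have density $\Phi_0=\Phi_{r,\theta_0}$.
The distance $B$ is unchanged when both arguments are multiplied by the same
number. So Markov's inequality for $(\Phi_{s,\theta}/\Phi_0)^{1/2}$ gives, for
each fixed $(s,\theta)$,
\begin{equation}\label{markov}
P\{\Phi_{s,\theta}\ge n^{-2m-2}\Phi_0\}
\le n^{m+1}\int\sqrt{\Phi_{s,\theta}\Phi_0}\le n^{m+1}e^{-\Delta_n(\theta)} .
\end{equation}

The function $s\mapsto\Phi_{s,\hat\theta}$ is largest at
$\hat s_i=y_i^\top\Sigma_i(\hat\theta)^{-1}y_i/n$, and $L(\hat\theta)$ is an
average of this function. By \eqref{map} and Lemma 1(b), for all large $n$,
\begin{equation}\label{chain}
\Phi_{\hat s,\hat\theta}\ge L(\hat\theta)\ge cL(\theta_0)\ge n^{-2m-1}\Phi_0 .
\end{equation}
Moreover $cI\le\Sigma_i(\theta)\le CnI$ on $\Theta$, and
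$y_i^\top\Sigma_i(\theta_0)^{-1}y_i/r_i$ is $\chi^2_n$. Hence
$\hat s\in[n^{-2},n^2]^m$ with probability tending to one.

Put $M=4m+2d+2$, and let $S$ be the set of
$(s,\theta)\in[n^{-2},n^2]^m\times\Theta$ with $\Delta_n(\theta)>M\log n$. In the
coordinates $(\log s,\theta)$, take a grid of cubes of diameter $n^{-2}$. For large
$n$, at most $n^{3m+2d}$ of them meet $S$. Choose a point $(s',\theta')\in S$ in
each of these, and set $s''=e^{(\kappa+1)/n}s'$. For every $(s,\theta)\in S$ in the
same cube, Lemma 1(c) gives
\[
s_i\Sigma_i(\theta)\le s''_i\Sigma_i(\theta')\le e^{2(\kappa+1)/n}s_i\Sigma_i(\theta),
\]
and so $\Phi_{s,\theta}\le C\Phi_{s'',\theta'}$ by Lemma 1(a). If
$(\hat s,\hat\theta)\in S$ and $n$ is large, then by \eqref{chain} the event in
\eqref{markov} occurs for one of the pairs $(s'',\theta')$. This has probability
at most $n^{3m+2d}n^{m+1-M}=1/n$.

These bounds do not depend on the design, and dominated convergence removes the
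conditioning on $r$. This proves the first claim, and the second follows directly
from it and \eqref{sep}.

\medskip\noindent
\emph{Part (ii).} Drop the index $i$, write $\Sigma=\Sigma(\theta_0)$, and put
\[
\gamma_n=E_X\log\det(I+K/\sigma^2),\qquad Q_n(f)=E_X\,f(X)^\top\Sigma^{-1}f(X).
\]
For $z=f_0(X)$, the divergence of $N(z,r\sigma^2I)$ from $N(0,r\Sigma)$ is
\[
\tfrac12\big\{\log\det(I+K/\sigma^2)+z^\top\Sigma^{-1}z/r+\tr(\sigma^2\Sigma^{-1})-n\big\},
\]
and $\tr(\sigma^2\Sigma^{-1})\le n$. By Lemma 1(b), replacing $N(0,r\Sigma)$ by
$P_{bs}$ adds at most $2\log n+\ell(r)$. Average over $r\sim\Lambda$ and use the
convexity of $D$ in its first argument to get
\begin{equation}\label{kl}
0\le E_XD[P_0\|P_{bs}]\le\tfrac12\gamma_n+CQ_n(f_0)+2\log n+C .
\end{equation}

For $h\in\mathcal H$ and $u\in\mathbb R^n$, the reproducing property gives
$(u^\top h(X))^2\le\|h\|_{\mathcal H}^2\,u^\top Ku\le\|h\|_{\mathcal H}^2\,u^\top\Sigma u$.
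Taking $u=\Sigma^{-1}h(X)$ shows that $Q_n(h)\le\|h\|_{\mathcal H}^2$. With
\eqref{kl}, this proves the last sentence of (ii).

Now assume (C2). Since $\Sigma\ge\sigma^2I$, for all $f\in L^2(\mu)$ and
$h\in\mathcal H$,
\begin{equation}\label{approx}
Q_n(f)\le2Q_n(h)+2Q_n(f-h)\le2\|h\|_{\mathcal H}^2+2n\sigma^{-2}\|f-h\|_{L^2(\mu)}^2 .
\end{equation}
Hence $Q_n(f)=o(n)$ for every $f\in\overline{\mathcal H}$.

Next let $f$ be drawn from \eqref{model}, so that $Ef(x)f(x')=k(x,x')$. Then
$E\|f\|_{L^2(\mu)}^2=\int k(x,x)\,d\mu<\infty$. If $e\in L^2(\mu)$ is orthogonal to
$\overline{\mathcal H}$, then, because $k(x,\cdot)\in\mathcal H$,
\[
E\langle f,e\rangle_{L^2(\mu)}^2=\iint k(x,x')e(x)e(x')\,d\mu(x')\,d\mu(x)=0 .
\]
Letting $e$ run through a countable basis of the orthogonal complement shows that
$f\in\overline{\mathcal H}$ almost surely.

It remains to show that $\gamma_n=o(n)$. We have just seen that $Q_n(f)/n\to0$
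almost surely, and \eqref{approx} with $h=0$ gives an integrable bound. By
dominated convergence, $E_X\tr(K\Sigma^{-1})=E_fQ_n(f)=o(n)$. For $\lambda\ge0$ we
have $\log(1+\lambda)\le\lambda/\sqrt{1+\lambda}$, which is $t\le\sinh t$ at
$t=\frac12\log(1+\lambda)$. Apply this to the eigenvalues $\lambda_j$ of
$K/\sigma^2$. The Cauchy--Schwarz inequality gives
\[
\gamma_n^2\le E_X\sum_j\lambda_j\cdot E_X\sum_j\frac{\lambda_j}{1+\lambda_j}
=\sigma^{-2}E_X\tr K\cdot E_X\tr(K\Sigma^{-1})=O(n)\,o(n).
\]
Now \eqref{kl} yields \eqref{info}.

\medskip\noindent
\emph{Part (iii).} Let $R_i=E\log\{P_0(y_i\mid X_i)/L_i(\hat\theta)\}$. The function
$\bar g=\sup_\Theta g_\nu$ is integrable, since $\nu$ stays in a compact subset of
$(1,\infty)$. Let $\theta'$ run through an $n^{-2}$-net of $\Theta$ with at most
$Cn^{2d}$ points. By Lemma 1(a) and (c),
\[
L_i(\hat\theta)\le e^\kappa\sum_{\theta'}\int
\phi_{re^{\kappa/n}\Sigma_i(\theta')}(y_i)\,\bar g(r)\,dr .
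\]
The right side is at most $Cn^{2d}$ times a probability density in $y_i$. Since
$D\ge0$, it follows that $R_i\ge-\log(Cn^{2d})$ for each $i$. On the other hand,
\eqref{map} and \eqref{info} give $\sum_iR_i\le o(n)$. So each $R_i$ is $o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
\emph{Part (a).} Suppose that $P_\theta(A)\le CP_{\theta'}(A)$ for all $n$ and all
events $A$ determined by the data. Then an estimator that converges in probability
to a constant under $\theta'$ has the same limit under $\theta$. So it suffices to
prove such a bound in each case.

Write $f_i(x)=\sqrt{r_i}\{\xi_i(x)+\sum_qb_{iq}x_q\}$. Here $\xi_i$ is a Gaussian
process whose kernel is the first term of \eqref{kernel}, $b_{iq}\sim N(0,a_{iq})$,
and all these variables are independent. Only the law of $b_{iq}$ involves
$a_{iq}$. For $a<a'$, the $N(0,a)$ density is at most $\sqrt{a'/a}$ times the
$N(0,a')$ density. This gives the bound in the first case.

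Multiplying $\sigma^2$ and all the $v$'s and $a$'s by $\lambda>1$ has the same
effect on the data as replacing each $r_i$ by $\lambda r_i\sim IG(\nu,\lambda\omega)$.
The density of this law is at most $\lambda^\nu g_\nu$. This gives the bound in the
second case, with $C=\lambda^{m\nu}$.

\medskip\noindent
\emph{Part (b).} Drop the index $i$ and write $w=w_q$, with true value $w_0$. All
estimates below are uniform on $\Theta$. We use two properties of $B$. First,
$B(A,A')\ge B(TAT^\top,TA'T^\top)$ for $T$ of full row rank, because passing to a
marginal cannot decrease the affinity (Cauchy--Schwarz). Second,
$\det(A+A')\ge\max(\det A,\det A')$, so for matrices of order $l$,
\begin{equation}\label{det}
B(A,A')\ge\tfrac14|\log\det A-\log\det A'|-l/2 .
\end{equation}

Let $N=\lfloor(\log n)^{2/3}\rfloor$ and $\rho=n^{-1/(2p)}$. Fix a closed segment of
length $\delta$ in the interior of the cube, parallel to the $q$th axis. On it
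place points $u_0,\dots,u_{N-1}$ at spacing $\eta=\delta/N$. For large $n$, the
balls of radius $\rho$ about these points are disjoint. By Chebyshev's inequality,
with probability $1-O(N/\sqrt n)$ each ball contains at least $c\sqrt n$ design
points. Work on this event, and let $T$ be the $N\times n$ matrix that averages the
responses in each ball. The kernel is Lipschitz in $(x,x')$, so
\[
T\Sigma(\theta)T^\top=vG+W+Z,\qquad G_{jl}=e^{-w\eta^2(j-l)^2/2}.
\]
Here $W\ge0$ is the matrix of the linear kernel on the $u_j$, with rank at most $p$
and norm $O(N)$. The matrix $Z$, which includes the averaged noise, has entries
$O(\rho)$.

Put $\tau=e^{w\eta^2}$, so that $G_{jl}=\tau^{-j^2/2}\tau^{jl}\tau^{-l^2/2}$.
Vandermonde's formula gives the determinant used by \citet{LL},
\[
\det G=\prod_{j<l}\big(1-e^{-w\eta^2(l-j)}\big).
\]
Since $w\eta^2(l-j)=O(1/N)$, we get
$\log\det G=\sum_{j<l}\log\{w\eta^2(l-j)\}+O(N)$.

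The entries of the inverse of $(\tau^{jl})$ are the coefficients of the Lagrange
polynomials $\prod_{l\ne j}(x-\tau^l)/(\tau^j-\tau^l)$. The nodes $\tau^j$ lie in
$[1,C]$ and are at least $cN^{-2}$ apart, and $\tau^{j^2/2}\le C$. Hence
$\|G^{-1}\|\le N^{CN}$. Adding $W$ to $vG$ therefore changes the log-determinant by
at most $p\log(1+N^{CN})=O(N\log N)$. Adding $Z$ then changes it by $o(N)$, because
$N^{CN}\rho\to0$. Consequently
\begin{equation}\label{gap}
\log\det T\Sigma(\theta)T^\top-\log\det T\Sigma(\theta_0)T^\top
=\binom N2\log\frac w{w_0}+O(N\log N).
\end{equation}

Finally we account for the scale $s$ in \eqref{delta}. We have
$|\log\det\Sigma(\theta)|\le Cn$, by $\Sigma(\theta)\ge cI$ and Hadamard's
inequality. So \eqref{det} with $l=n$ gives
$B(\Sigma(\theta_0),s\Sigma(\theta))\ge n$ once $|\log s|$ exceeds a fixed constant.
For the remaining $s$, apply $T$ and use \eqref{det} with $l=N$ together with
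\eqref{gap}; the factor $s$ contributes only $O(N)$. Thus
\[
\Delta_n(\theta)\ge\min\{n,\ cN^2|w-w_0|-CN\log N\}.
\]
Since $N^2/\log n\to\infty$, this proves \eqref{sep}.
\end{proof}

\end{document}
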